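\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Differential stability of convex optimal control problems with endpoint constraints: a Chebyshev criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We study the optimal value of a linear control problem with a smooth convex cost as a function of the initial state and of an $L^p$ noise. At every parameter admitting a solution, the subdifferential formula of An, Yao and Yen is freed from its interiority, kernel and closed range assumptions and extended to affine endpoint constraints. The main result decides when the subdifferential remains a singleton under such constraints. Let $p>1$, let the control matrix be continuous, and let the controls range over a product of smooth convex bodies, such as a box or a ball. Suppose that the domain of the value function has nonempty interior. Then the value function is $C^1$ on that interior, for every cost whose control gradient is continuous and independent of the noise, if and only if the system has a Chebyshev-type property known from $L^1$-approximation. For a controllable time-invariant system with one input and a fixed endpoint, this holds on all horizons exactly when the spectrum is real. Under additional regularity of the data and of the noise, H\"older estimates for the gradient are proved. Examples show that their exponents cannot be raised in general.
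\end{quote}

\section{Introduction}

Since the work of Bellman and Pontryagin, the adjoint variable of an optimal control problem has been read as the gradient of the optimal value. The value function is often nonsmooth, so this reading raises two questions. One is to compute the subdifferential by means of adjoint arcs. The other is to decide whether it consists of a single element.

\medskip
An, Yao and Yen \cite{AYY}, developing the approach of Thuy and Toan \cite{TT}, considered a smooth convex cost, a linear state equation with a noise, a convex set $\cU\subset L^p$ of controls, and a free endpoint. By their main theorem \cite[Theorem 3.1]{AYY}, the subdifferential of the value function $V$ at a parameter admitting a solution is empty or is a singleton determined by the adjoint equation. They assume that $\inter\cU\ne\emptyset$, together with a kernel inclusion and a closed range condition. The first assumption excludes pointwise bounds such as $|u(t)|\le1$. Subdifferential formulas for abstract convex programs are now available in great generality; see \cite{AY,MNRT,YAHL}. For linear control problems with pointwise bounds and one isoperimetric constraint, Liang \cite{Liang} identifies the generalized gradients of the value function with the multipliers of that constraint. Such formulas reduce the second question to the uniqueness of a multiplier, but do not decide it.

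\medskip
Sufficient conditions for differentiability have been obtained from other points of view. Goebel \cite{Goebel} shows that, for convex problems with smooth Hamiltonians, the value function inherits regularity from the terminal cost. Rinc\'on-Zapatero and Santos \cite{RS} treat infinite-horizon economic models. Dom\'inguez Corella, Jork and Volkwein \cite{DJV} treat parabolic problems with control bounds and a free endpoint under a growth condition at the solution.

\medskip
Our aim is to extend the theorem of \cite{AYY}, including its singleton conclusion, to problems having both an endpoint constraint $Dx(1)=d$ and pointwise control bounds. The usual proof that the multiplier is unique relies on the times at which the bounds are inactive, and a bang-bang control has no such times. We obtain three results.
\begin{itemize}
\item Theorem \ref{T1} gives the subdifferential for any convex $\cU$ and any affine endpoint constraint, whenever a solution exists. For a free endpoint it removes the three assumptions just mentioned and rules out the empty alternative. This step is elementary.
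\item Theorem \ref{T2} is the main result. For $p>1$, a continuous control matrix and a convex body $U$ of control values, it gives a necessary and sufficient condition for $V$ to be $C^1$ on $\inter\dom V\neq\emptyset$ for all costs whose control gradient is continuous and independent of the noise. If $U$ is a product of smooth bodies, the condition involves only the linear system, the matrix $D$ and the splitting of the control into blocks. Neither strict convexity nor any switching structure is assumed.
\item Theorem \ref{T3} shows that, under the same condition and further regularity of the cost, of $U$ and of the noise, $\beta$-H\"older dependence of the data on time makes $\nabla V$ locally H\"older. The exponent is $\beta$ for one input and $\beta/(1+\beta)$ for several inputs.
\end{itemize}

The condition has its origin in approximation theory. For $U=[-1,1]$ and a linear cost, the multipliers at the centre of $\dom V$ are the coefficients of best $L^1$-approximations. These are unique for Haar spaces by the Jackson--Krein theorem, and uniqueness for all weights is characterized by the so-called Property~A; see Strauss \cite{Strauss}, Kro\'o \cite{Kroo85}, Pinkus and Wajnryb \cite{PW}, and the survey \cite{Sommer}. Vector-valued functions are treated in \cite{Kroo87}, and quantitative uniqueness is surveyed in \cite{KP}. Our property (P) is a block form of Property~A, and our argument for linear costs is adapted from that theory. The contribution here is to show that this property governs convex costs depending on the state, the control and the noise, and to determine the resulting regularity of $\nabla V$.

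\medskip
Section 2 states the problem and recalls the facts from convex analysis that we use. The results are proved in Section 3. Section 4 applies the criterion and examines the sharpness of the assumptions and exponents.

\section{Preliminaries}

Let $1\le p<\infty$ and $W=\R^n\times L^p([0,1],\R^k)$, with norm $\|(\alpha,\theta)\|=|\alpha|+\|\theta\|_p$. Let $\cU\subset L^p([0,1],\R^m)$ be nonempty and convex, let $D$ be an $r\times n$ matrix of rank $r$, and let $d\in\R^r$. For $w=(\alpha,\theta)\in W$, the problem is to minimize
\begin{equation}\label{cost}
g(x(1))+\int_0^1L(t,x(t),u(t),\theta(t))\,dt
\end{equation}
over $x\in W^{1,p}([0,1],\R^n)$ and $u\in\cU$ subject to
\begin{gather}
\dot x=A(t)x+B(t)u+C(t)\theta\ \text{ a.e.},\qquad x(0)=\alpha,\label{state}\\
Dx(1)=d.\label{end}
\end{gather}
We allow $r=0$. Then \eqref{end} is void and the problem is that of \cite{AYY}. The optimal value is denoted by $V(w)$, and
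\[
\dom V=\{w\mid V(w)<+\infty\},\qquad \Omega=\inter\dom V.
\]
The following assumptions are in force throughout. Here $\nabla L=(L_x,L_u,L_\theta)$.
\begin{description}
\item[(A1)] The matrix functions $A,B,C$ belong to $L^\infty$.
\item[(A2)] The functions $g$ and $L(t,\cdot,\cdot,\cdot)$, $t\in[0,1]$, are finite, convex and $C^1$. Moreover, $L$ is measurable in $t$, $L(\cdot,0,0,0)$ is integrable, and for some constant $c$,
\[
|\nabla L(t,x,u,\theta)|\le c\,(1+|x|+|u|+|\theta|)^{p-1}.
\]
\end{description}
Up to a change of $L$ on a null set of times, they follow from the assumptions with the same names in \cite{AYY}.

For a convex set $S$ and $\bar z\in S$, we write $N(\bar z;S)=\{z^*\mid \ip{z^*}{z-\bar z}\le0\ \forall z\in S\}$. The function $V$ is convex. At a point $\bar w$ where it is finite, its subdifferential and singular subdifferential are
\[
\partial V(\bar w)=\{w^*\mid V(w)\ge V(\bar w)+\ip{w^*}{w-\bar w}\ \forall w\},\qquad
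\partial^\infty V(\bar w)=N(\bar w;\dom V).
\]
A \emph{convex body} is a compact convex set with nonempty interior in a Euclidean space. It is \emph{smooth} if its normal cone at each boundary point is a ray. In particular, a compact interval of positive length is a smooth convex body.

We use two standard facts.
\begin{description}
\item[(F1)] If a convex function $G:\R^r\to[-\infty,+\infty]$ is finite at $b\in\inter\dom G$, then $\partial G(b)$ is nonempty and compact. If this set is a singleton, $G$ is differentiable at $b$ \cite[Theorems 7.2, 23.4, 25.1]{Rock}.
\item[(F2)] A convex function that is Fr\'echet differentiable on an open convex subset of a Banach space has a norm-continuous derivative there \cite[Proposition 2.8]{Phelps}.
\end{description}

\section{The main results}

Let $\Phi(t,t')$ be the transition matrix of $\dot x=A(t)x$, and put
\[
Mu=D\int_0^1\Phi(1,t)B(t)u(t)\,dt,\qquad
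Rw=D\Phi(1,0)\alpha+D\int_0^1\Phi(1,t)C(t)\theta(t)\,dt.
\]
The map $\alpha\mapsto R(\alpha,0)$ is onto $\R^r$. Let $f(u,w)$ be the cost \eqref{cost} along the solution of \eqref{state}. Then
\[
V(w)=\inf\{f(u,w)\mid u\in\cU,\ Mu+Rw=d\}.
\]
For $\lambda\in\R^r$ set
\[
\eta_\lambda(t)=(M^*\lambda)(t)=B^T(t)\Phi^T(1,t)D^T\lambda,\qquad E=\{\eta_\lambda\mid\lambda\in\R^r\}.
\]
Given a control $\bar u$ feasible for $\bar w=(\bar\alpha,\bar\theta)$, with trajectory $\bar x$, let $y_\lambda$ solve
\begin{equation}\label{adj}
\dot y+A^Ty=L_x,\qquad y(1)=D^T\lambda-g'(\bar x(1)),
\end{equation}
where the derivatives of $L$ are evaluated at $(t,\bar x(t),\bar u(t),\bar\theta(t))$. Define the \emph{switching function}, the associated dual vector and the \emph{multiplier set} by
\[
\varphi_\lambda=B^Ty_\lambda-L_u,\qquad
w^*_\lambda=\big(-y_\lambda(0),\,L_\theta-C^Ty_\lambda\big),\qquad
\Lambda=\{\lambda\mid\varphi_\lambda\in N(\bar u;\cU)\}.
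\]
Since $y_\lambda-y_0=\Phi^T(1,\cdot)D^T\lambda$, we have
\begin{equation}\label{affine}
\varphi_\lambda=\varphi_0+\eta_\lambda,\qquad w^*_\lambda=w^*_0-R^*\lambda .
\end{equation}
In particular, the first component of $w^*_\lambda$ determines $\lambda$. We begin with two lemmas.

\begin{lemma}\label{L1}
The function $f$ is finite, convex, continuous and G\^ateaux differentiable. It is Fr\'echet differentiable if $p>1$. One has $\nabla_uf(\bar u,\bar w)=-\varphi_0$ and $\nabla_wf(\bar u,\bar w)=w_0^*$. Consequently, $\lambda\in\Lambda$ if and only if $\bar u$ minimizes $f(u,\bar w)-\ip{\lambda}{Mu}$ over $u\in\cU$, and then $\bar u$ is optimal for $\bar w$.
\end{lemma}

\begin{proof}
The solution of \eqref{state} is a bounded linear function of $(u,w)$ with values in the continuous functions. Hence the first assertion follows from (A2), H\"older's inequality and dominated convergence. For $p>1$, the superposition operator of $\nabla L$ is continuous from $L^p$ to $L^{p/(p-1)}$, so the G\^ateaux derivative is continuous and is a Fr\'echet derivative.

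Let $\dot\xi=A\xi+Bv+C\vartheta$ and $\xi(0)=a$. Integrating the derivative of $\ip{y_\lambda}{\xi}$ gives
\begin{equation}\label{parts}
\ip{g'(\bar x(1))}{\xi(1)}+\int_0^1\ip{L_x}{\xi}\,dt
=\ip{\lambda}{D\xi(1)}-\ip{y_\lambda(0)}{a}-\int_0^1\ip{y_\lambda}{Bv+C\vartheta}\,dt .
\end{equation}
Taking $\lambda=0$ and adding $\int_0^1(\ip{L_u}{v}+\ip{L_\theta}{\vartheta})\,dt$ yields the derivative of $f$. The last assertion follows from \eqref{affine} and convexity.
\end{proof}

\begin{lemma}\label{L2}
Let $u$ be feasible for $w$. Then $w\in\Omega$ if and only if $Mu\in\inter M\cU$. This holds if and only if no $\lambda\ne0$ satisfies $\eta_\lambda\in N(u;\cU)$.
\end{lemma}

\begin{proof}
We have $\dom V=\{w\mid d-Rw\in M\cU\}$, and $R$ is continuous and open. This proves the first equivalence. For the second, $\eta_\lambda\in N(u;\cU)$ means that $\lambda\in N(Mu;M\cU)$. A point of a convex subset of $\R^r$ is interior exactly when its normal cone is trivial.
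\end{proof}

\begin{theorem}\label{T1}
Assume {\rm(A1)} and {\rm(A2)}, and let $\bar u$ be an optimal control for $\bar w$. Then
\begin{equation}\label{formula}
\partial V(\bar w)=\{w^*_\lambda\mid\lambda\in\Lambda\},\qquad
\partial^\infty V(\bar w)=\{-R^*\lambda\mid\eta_\lambda\in N(\bar u;\cU)\}.
\end{equation}
If $\bar w\in\Omega$, then $\Lambda$ is nonempty and compact, and $V$ is G\^ateaux differentiable at $\bar w$ if and only if $\Lambda$ is a singleton. For $p>1$ the derivative is then a Fr\'echet derivative. In particular, if $r=0$, then $\partial V(\bar w)=\{w_0^*\}$ and $\partial^\infty V(\bar w)=\{0\}$.
\end{theorem}

\begin{proof}
Let $S=\{(u,w)\mid u\in\cU,\ Mu+Rw=d\}$. If $(u^*,z^*)$ is normal to $S$ at $(\bar u,\bar w)$, then $z^*$ vanishes on $\ker R$, so $z^*=-R^*\lambda$ for some $\lambda$. For such a $z^*$ and $(u,w)\in S$,
\[
\ip{u^*}{u-\bar u}+\ip{z^*}{w-\bar w}=\ip{u^*+\eta_\lambda}{u-\bar u}.
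\]
Every $u\in\cU$ occurs here because $R$ is onto. Therefore
\[
N((\bar u,\bar w);S)=\{(u^*,-R^*\lambda)\mid u^*+\eta_\lambda\in N(\bar u;\cU)\}.
\]
Now $w^*\in\partial V(\bar w)$ means that $(\bar u,\bar w)$ minimizes $f(u,w)-\ip{w^*}{w}$ on $S$. By Lemma \ref{L1}, this says that $(\varphi_0,w^*-w_0^*)$ lies in the above cone. Similarly, $w^*\in\partial^\infty V(\bar w)$ says that $(0,w^*)$ lies in it. This proves \eqref{formula}.

Put $\bar b=M\bar u$ and $G(b)=\inf\{f(u,\bar w)\mid u\in\cU,\ Mu=b\}$. The function $G$ is convex, $\dom G=M\cU$, and $\partial G(\bar b)=\Lambda$ by Lemma \ref{L1}. If $\bar w\in\Omega$, then $\Lambda$ is nonempty and compact by Lemma \ref{L2} and (F1).

Let $h\in W$. If $u\in\cU$ and $Mu=\bar b-2Rh$, then $(\bar u+u)/2$ is feasible for $\bar w+h$. The convexity of $f$ thus gives
\begin{equation}\label{split}
V(\bar w+h)\le\tfrac12f(\bar u,\bar w+2h)+\tfrac12G(\bar b-2Rh).
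\end{equation}
Suppose that $\Lambda=\{\lambda\}$. By (F1) and Lemma \ref{L1}, the right-hand side is differentiable at $h=0$ in the asserted sense, with value $V(\bar w)$ and derivative $w^*_\lambda$. The left-hand side is at least $V(\bar w)+\ip{w_\lambda^*}{h}$. Hence $V$ is differentiable in the same sense. Conversely, differentiability makes $\partial V(\bar w)$, and so $\Lambda$, a singleton. If $r=0$, then $\Omega=W$ and $\R^r=\{0\}$, which gives the last assertion.
\end{proof}

Since $-y_0(0)=g'(\bar x(1))+\int_0^1(L_x-A^Ty_0)\,dt$, the vector $w_0^*$ is the one in \cite[Theorem 3.1]{AYY}. So that theorem is contained in the case $r=0$.

\medskip
We now turn to $r\ge1$ and pointwise control constraints.
\begin{description}
\item[(H1)] $p>1$, $B$ is continuous, $\dim E=r\ge1$, and $\cU=\{u\mid u(t)\in U\text{ a.e.}\}$ for a convex body $U\subset\R^m$.
\item[(H2)] $U=U_1\times\dots\times U_l$, where each $U_j\subset\R^{m_j}$ is a smooth convex body.
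\end{description}
For such a set $\cU$, Lemma \ref{L2} shows that $\dim E=r$ is equivalent to $\Omega\ne\emptyset$. Also, $\cU$ is weakly compact, so an optimal control exists for every $w\in\dom V$. The cone $N(u;\cU)$ consists of those $\varphi\in L^{p/(p-1)}$ with $\varphi(t)\in N(u(t);U)$ a.e.

We call a cost $(g,L)$ \emph{regular} if it satisfies (A2) and $L_u$ is a continuous function of $(t,x,u)$ that does not depend on $\theta$. An optimal control for a regular cost may be very discontinuous. The next lemma shows that its switching function is not.

\begin{lemma}\label{L3}
Assume {\rm(H1)}, and let the cost be regular. If $\lambda\in\Lambda$, then $\varphi_\lambda$ coincides a.e.\ with a continuous function.
\end{lemma}

\begin{proof}
For $t\in[0,1]$ and $v\in\R^m$ put
\begin{equation}\label{ell}
\ell_t(v)=L(t,\bar x(t),v,\bar\theta(t))-\ip{B^T(t)y_\lambda(t)}{v}.
\end{equation}
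Each $\ell_t$ is convex, and $\nabla\ell_t(v)$ is continuous in $(t,v)$. The set of minimizers of $\ell_t$ on $U$ is
\[
S(t)=\{v\in U\mid-\nabla\ell_t(v)\in N(v;U)\}.
\]
It is nonempty, the graph of $S(\cdot)$ is compact, and $\bar u(t)\in S(t)$ a.e.

As observed by Mangasarian \cite{Mang}, the gradient of a smooth convex function is constant on such a solution set. Indeed, for $v,v'\in S(t)$,
\[
0\le\ip{\nabla\ell_t(v)}{v'-v}\le\ell_t(v')-\ell_t(v)=0 .
\]
So $v'$, like $v$, minimizes $\ell_t-\ip{\nabla\ell_t(v)}{\cdot}$ on $\R^m$, whence $\nabla\ell_t(v')=\nabla\ell_t(v)$. Thus $t\mapsto-\nabla\ell_t(S(t))$ is a single-valued map with compact graph. It is therefore continuous, and it equals $\varphi_\lambda$ a.e.
\end{proof}

Under (H2), write $\eta=(\eta^1,\dots,\eta^l)$ according to the blocks. A \emph{reflection} of $\eta\in E$ is a continuous function $\zeta:[0,1]\to\R^m$ such that $\zeta^j(t)\in\{\eta^j(t),-\eta^j(t)\}$ for all $t$ and $j$. Equivalently, one chooses a sign for each $j$ and each connected component of $\{t\mid\eta^j(t)\ne0\}$. Consider the following property of $E$, where $\R_+=[0,\infty)$.
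\begin{description}
\item[(P)] For every reflection $\zeta$ of a nonzero element of $E$, there is $\tilde\eta\in E\setminus\{0\}$ such that $\tilde\eta^j(t)\in\R_+\zeta^j(t)$ for all $j$ and a.e.\ $t$.
\end{description}
For $m=1$ this is Property~A of $L^1$-approximation. For a box and analytic data it takes a simple form. A finite-dimensional space $H$ of continuous real functions is a \emph{Haar} (or \emph{Chebyshev}) \emph{space} on $(0,1)$ if each nonzero element has fewer than $\dim H$ zeros in $(0,1)$. The zero space is allowed. The next proposition belongs to the structure theory of Property~A (see \cite{PW,Sommer}); we give a direct proof of the version needed here.

\begin{proposition}\label{P1}
Let all $m_j=1$, and let $A,B$ be real analytic on $[0,1]$. Put $E_j=\{\eta^j\mid\eta\in E\}$. Then {\rm(P)} holds if and only if $E=E_1\times\dots\times E_m$ and each $E_j$ is a Haar space on $(0,1)$.
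\end{proposition}

\begin{proof}
Each $\eta^j$ is identically zero or has finitely many zeros. Call $(j,I)$ a \emph{piece} of $\eta$ if $I$ is a connected component of $\{t\in(0,1)\mid\eta^j(t)\neq0\}$. Property (P) says the following. For any signs assigned to the pieces of $\eta\ne0$, some $\tilde\eta\in E\setminus\{0\}$ has these signs in the weak sense and satisfies $\tilde\eta^j\equiv0$ whenever $\eta^j\equiv0$.

\emph{Necessity.} Suppose that $\eta$ has more pieces than the dimension of a subspace $E'\subset E$. Then there are numbers $a_{j,I}$, indexed by the pieces and not all zero, such that
\begin{equation}\label{annih}
\sum_{(j,I)} a_{j,I}\int_I\tilde\eta^j\,dt=0\qquad\text{for all }\tilde\eta\in E'.
\end{equation}
Call $j$ \emph{marked} if some $a_{j,I}\ne0$. If $\tilde\eta\in E'$ and $a_{j,I}\tilde\eta^j\ge0$ on $I$ for all pieces, then \eqref{annih} and analyticity give $\tilde\eta^j\equiv0$ for every marked $j$.

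Let $H_j=\{\eta\in E\mid\eta^i\equiv0\text{ for }i\ne j\}$ and $r_j=\dim H_j$. If a nonzero element of $H_j$ had $r_j$ or more zeros in $(0,1)$, the preceding observation with $E'=H_j$ would contradict (P). So $H_j$, regarded as a space of scalar functions, is a Haar space. It remains to prove that $E$ equals $H=\bigoplus_jH_j$.

Otherwise, take a minimal set $\Sigma\subset\{1,\dots,m\}$ for which
\[
E'=\{\eta\in E\mid\eta^j\equiv0\text{ for }j\notin\Sigma\}
\]
is not contained in $H$. Then $|\Sigma|\ge2$ and $\dim E'>\sum_{j\in\Sigma}r_j$. By minimality, any $\eta\in E'$ with $\eta^j\equiv0$ for some $j\in\Sigma$ belongs to $H$. Choose a nonzero $\eta\in E'$ satisfying $\dim E'-1$ distinct conditions of the form $\eta^j(t)=0$ with $j\in\Sigma$ and $t\in(0,1)$, at least $r_j$ of them for each $j\in\Sigma$. The Haar property gives $\eta\notin H$. Hence $\eta^j\not\equiv0$ for all $j\in\Sigma$, and $\eta$ has at least $\dim E'-1+|\Sigma|>\dim E'$ pieces.

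Take numbers as in \eqref{annih}. For marked $j$, assign to $(j,I)$ the sign of $a_{j,I}$, with either sign if $a_{j,I}=0$. For unmarked $j\in\Sigma$, assign alternating signs. Property (P) gives a nonzero $\tilde\eta\in E'$ with these signs. Its marked components vanish, so $\tilde\eta\in H$. For unmarked $j\in\Sigma$, alternation and continuity force $\tilde\eta^j$ to vanish at all zeros of $\eta^j$ in $(0,1)$. There are at least $r_j$ of them, so $\tilde\eta^j\equiv0$. Thus $\tilde\eta=0$, a contradiction.

\emph{Sufficiency.} Let signs be assigned to the pieces of $\eta\ne0$. Fix $j$ with $\eta^j\not\equiv0$, put $r_j=\dim E_j$, and let $e(t)\in\R^{r_j}$ be the column formed by a basis of $E_j$. The signs assigned for this $j$ change at no more than $r_j-1$ points. For small $\eps>0$, complete these to $r_j-1$ distinct points $t_i$ by adding points of $(0,\eps)$. The determinant of the values of $e$ at $r_j$ increasing points of $(0,1)$ never vanishes, so it has constant sign. Hence
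\[
t\mapsto\det[e(t_1),\dots,e(t_{r_j-1}),e(t)]
\]
changes sign exactly at the $t_i$. A multiple of norm one has the assigned signs on $(\eps,1)$. Take a limit point as $\eps\to0$ for $\tilde\eta^j$, and set the other components equal to zero.
\end{proof}

We can now state the main result.

\begin{theorem}\label{T2}
Assume {\rm(A1)} and {\rm(H1)}. The following are equivalent.
\begin{itemize}
\item[\rm(a)] For every regular cost, $V$ is continuously Fr\'echet differentiable on $\Omega$.
\item[\rm(b)] For every cost of the form $g=0$, $L=-\ip{\zeta(t)}{u}$ with $\zeta$ continuous, $V(\cdot,0)$ is differentiable on $\{\alpha\mid(\alpha,0)\in\Omega\}$.
\item[\rm(c)] If $u\in\cU$, $\eta\in E\setminus\{0\}$, $\zeta$ is continuous, and both $\zeta+\eta$ and $\zeta-\eta$ belong to $N(u;\cU)$, then $N(u;\cU)\cap E\ne\{0\}$.
\end{itemize}
If {\rm(H2)} also holds, these statements are equivalent to {\rm(P)}. When they hold, for every regular cost and every $\bar w\in\Omega$ the set $\Lambda$ has exactly one element $\lambda$, and $\nabla V(\bar w)=w^*_\lambda$.
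\end{theorem}

\begin{proof}
The implication (a)$\Rightarrow$(b) is clear.

(b)$\Rightarrow$(c). Suppose that $u$, $\zeta$ and $\eta=\eta_\mu$ violate (c). Choose $\alpha$ with $R(\alpha,0)=d-Mu$. By (H1) and Lemma \ref{L2}, $(\alpha,0)\in\Omega$. Consider the cost in (b). Since $\zeta\in N(u;\cU)$, the control $u$ is optimal. Here $y_0=0$ and $\varphi_0=\zeta$, so $\pm\mu\in\Lambda$. By Theorem \ref{T1}, $\pm\Phi^T(1,0)D^T\mu$ are two different subgradients of $V(\cdot,0)$ at $\alpha$. Thus (b) fails.

(c)$\Rightarrow$(a). Let $\bar u$ be optimal for $\bar w\in\Omega$, and suppose that $\Lambda$ contains $\lambda_1\ne\lambda_2$. Put
\[
\zeta=\tfrac12(\varphi_{\lambda_1}+\varphi_{\lambda_2}),\qquad
\eta=\tfrac12(\varphi_{\lambda_1}-\varphi_{\lambda_2}).
\]
By Lemma \ref{L3}, $\zeta$ may be taken continuous. By \eqref{affine} and (H1), $\eta\in E\setminus\{0\}$. Since $\zeta\pm\eta\in N(\bar u;\cU)$, statement (c) contradicts Lemma \ref{L2}. So $\Lambda$ is a singleton. Theorem \ref{T1} and (F2) give (a) and the formula for the gradient.

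Now assume (H2).

(P)$\Rightarrow$(c). Let $u,\zeta,\eta$ be as in (c). For a.e.\ $t$, the vectors $\zeta^j(t)\pm\eta^j(t)$ lie on one ray, so $\eta^j(t)\in[-1,1]\,\zeta^j(t)$. By continuity this inclusion holds for every $t$. Put $\hat\eta^j=|\eta^j|\,\zeta^j/|\zeta^j|$ where $\eta^j\ne0$, and $\hat\eta^j=0$ elsewhere. Then $\hat\eta$ is continuous and is a reflection of $\eta$. It lies in $N(u;\cU)$ because $\zeta$ does. The nonzero element of $E$ that (P) associates with $\hat\eta$ therefore lies in $N(u;\cU)$ too.

(c)$\Rightarrow$(P). Let $\zeta$ be a reflection of $\eta\in E\setminus\{0\}$. Choose a measurable $u$ such that $u^j(t)$ maximizes $\ip{\zeta^j(t)}{\cdot}$ on $U_j$ when $\zeta^j(t)\ne0$, and $u^j(t)\in\inter U_j$ otherwise. By smoothness,
\[
N(u^j(t);U_j)=\R_+\zeta^j(t)\qquad\text{for all }t,j.
\]
Since $\zeta^j(t)\pm\eta^j(t)\in\{0,2\zeta^j(t)\}$, statement (c) applies. Its conclusion is that of (P).
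\end{proof}

\begin{remark}
At a fixed $\bar w$, the proof of (c)$\Rightarrow$(a) uses the regularity of the cost only through the continuity of $(t,v)\mapsto L_u(t,\bar x(t),v,\bar\theta(t))$. So if (c) holds and $L_u$ is continuous in $(t,x,u,\theta)$, then $V$ is Fr\'echet differentiable at every $\bar w\in\Omega$ with $\bar\theta$ continuous.
\end{remark}

\begin{corollary}\label{C1}
Assume {\rm(A1)} and {\rm(H1)} with $r=n$, with $A,B$ constant, and with $U$ a box. Let $b_j$ be the columns of $B$, let $r_j$ be the dimension of $X_j={\rm span}\{A^ib_j\mid i\ge0\}$, and let $\omega$ be the largest imaginary part of an eigenvalue of $A$.
\begin{itemize}
\item[\rm(i)] If $\sum_jr_j=n$ and $\omega\le\pi$, then statement {\rm(a)} of Theorem \ref{T2} holds.
\item[\rm(ii)] If $\sum_jr_j>n$ or $\omega>(n-1)\pi$, then it fails.
\end{itemize}
Hence the corresponding statement holds on every horizon $[0,T]$ if and only if $\sum_jr_j=n$ and the spectrum of $A$ is real. For $m=1$ the first condition is automatic.
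\end{corollary}

\begin{proof}
Here $\dim E=n$ means controllability, that is, $\sum_jX_j=\R^n$. Let $\chi_j$ be the characteristic polynomial of $A|_{X_j}$. Since $\eta^j_\lambda(t)=\ip{D^T\lambda}{e^{A(1-t)}b_j}$, the space $E_j$ has dimension $r_j$ and is the kernel of $\chi_j(-d/dt)$. So $E=\prod_jE_j$ if and only if $\sum_jr_j=n$. By Proposition \ref{P1} we may assume this equality. The eigenvalues of $A$ are then the roots of the $\chi_j$.

Let $\omega\le\pi$. For $|b|\le\pi$, the function $\rho(t)=\cos(b(t-\frac12))$ is positive on $(0,1)$, and
\[
\Big(\frac d{dt}-a\Big)\psi=e^{at}(e^{-at}\psi)',\qquad
\Big(\Big(\frac d{dt}-a\Big)^2+b^2\Big)\psi=\frac{e^{at}}{\rho}\Big(\rho^2\Big(\frac{e^{-at}\psi}{\rho}\Big)'\Big)'.
\]
Up to sign, $\chi_j(-d/dt)$ is thus a product of $r_j$ operators $\psi\mapsto\rho_1(\rho_2\psi)'$ with positive weights on $(0,1)$. By Rolle's theorem and induction on the number of factors, an element of its kernel with $r_j$ zeros in $(0,1)$ vanishes identically. This proves (i).

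If $\omega>(n-1)\pi$, some $E_j$ contains all the functions $e^{at}\sin(\omega(t-t_0))$ for a certain $a$. For small $t_0>0$ such a function has at least $n\ge r_j$ zeros in $(0,1)$. This proves (ii). Finally, rescaling $[0,T]$ to $[0,1]$ replaces $\omega$ by $T\omega$ and preserves the $r_j$.
\end{proof}

Next we make Theorem \ref{T2} quantitative. For $0<\beta\le1$, consider the following assumption.
\begin{description}
\item[(H3)] $p\ge2$, and each $U_j$ is a union of closed balls of a fixed radius $\varrho>0$, as intervals and ellipsoids are. The cost is regular, $g'$ is locally Lipschitz, and $B$ is $\beta$-H\"older. For every bounded $X\subset\R^n\times\R^m$, the map $\nabla L(t,\cdot)$ is Lipschitz on $X\times\R^k$ uniformly in $t$, and $L_u(\cdot,x,u)$ is $\beta$-H\"older uniformly in $(x,u)\in X$.
\end{description}

\begin{theorem}\label{T3}
Assume {\rm(A1)}, {\rm(H1)--(H3)} and {\rm(P)}. Let $s\in[p,\infty]$ satisfy $\beta\le1-1/s$, and put
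\[
\gamma=\beta\ \text{ if }m=1,\qquad \gamma=\frac{\beta}{1+\beta}\ \text{ if }m\ge2 .
\]
For every $w_0\in\Omega$ and $\Gamma>0$ there are a neighborhood $O$ of $w_0$ in $W$ and a constant $K$ such that
\[
\|\nabla V(w)-\nabla V(\bar w)\|\le K\|w-\bar w\|^\gamma
\]
whenever $w\in O$, $\bar w=(\bar\alpha,\bar\theta)\in O$ and $\|\bar\theta\|_s\le\Gamma$. In particular, if $\beta\le1-1/p$, then $\nabla V$ is locally $\gamma$-H\"older on $\Omega$.
\end{theorem}

For $\beta=1$ and uniformly bounded noises, the estimate is Lipschitz for one input and $\frac12$-H\"older for several inputs.

\begin{proof}
Using Theorem \ref{T2} and Lemma \ref{L2}, choose a ball $O\subset\Omega$ around $w_0$ on which $\nabla V$ is bounded and such that $d-RO$ lies in a compact convex set $Y\subset\inter M\cU$. Fix $\bar w\in O$ with $\|\bar\theta\|_s\le\Gamma$, an optimal pair $(\bar x,\bar u)$, and its multiplier $\lambda$. The constants implicit in $\lesssim$, $\gtrsim$ and $\mathcal O(\cdot)$, and all smallness thresholds, depend only on the data, $w_0$, this ball and $\Gamma$. The plan is to realize each small displacement of the endpoint by a cheap variation of $\bar u$.

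\medskip
\emph{Step 1} (the cost of a variation). By \eqref{state}, $\bar x$ is bounded in $W^{1,s}$. Along the solution, $|L_x|\lesssim1+|\bar\theta(t)|$. Also $|y_\lambda(0)|\lesssim1$, because $\nabla V$ is bounded on $O$. Hence $y_\lambda$ is bounded in $W^{1,s}$ by \eqref{adj}. Both arcs are therefore uniformly $\beta$-H\"older, and the functions \eqref{ell} satisfy
\begin{equation}\label{reg}
|\nabla\ell_t(v)|\lesssim1,\qquad
|\nabla\ell_t(v)-\nabla\ell_{t'}(v')|\lesssim|t-t'|^\beta+|v-v'|\qquad(v,v'\in U).
\end{equation}
Change $\bar u$ on a null set so that $\bar u(t)$ minimizes $\ell_t$ on $U$ for every $t$, and put $\varphi(t)=-\nabla\ell_t(\bar u(t))$. Minimality at $t'$ and \eqref{reg} give
\begin{equation}\label{swap}
\begin{split}
\ell_t(\bar u(t'))-\ell_t(\bar u(t))&\le(\ell_t-\ell_{t'})(\bar u(t'))-(\ell_t-\ell_{t'})(\bar u(t))\\
&\lesssim|t-t'|^\beta\,|\bar u(t')-\bar u(t)|.
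\end{split}
\end{equation}
By convexity, the left-hand side is at least $\sum_j\ip{\varphi^j(t)}{\bar u^j(t)-\bar u^j(t')}$. Every term of this sum is nonnegative, so
\begin{equation}\label{block}
\ip{\varphi^j(t)}{\bar u^j(t)-\bar u^j(t')}\lesssim|t-t'|^\beta\qquad\text{for each }j.
\end{equation}
For $v\in\cU-\bar u$, define the convex functional
\[
Q(v)=\int_0^1\big[\ell_t(\bar u(t)+v(t))-\ell_t(\bar u(t))\big]\,dt.
\]
The change $\xi$ of the state caused by $v$ satisfies $\|\xi\|_\infty\lesssim\|v\|_1$, and
\[
L(t,\bar x+\xi,\bar u+v,\bar\theta)-L(t,\bar x,\bar u+v,\bar\theta)
=\ip{L_x(t,\bar x,\bar u,\bar\theta)}{\xi}+\mathcal O(|\xi|^2+|\xi||v|).
\]
Expanding $g$ likewise and using \eqref{parts}, we obtain
\begin{equation}\label{expand}
f(\bar u+v,\bar w)-f(\bar u,\bar w)-\ip{\lambda}{Mv}=Q(v)+\mathcal O(\|v\|_1^2).
\end{equation}

\emph{Step 2} (a uniform form of (P)). For $e\in\R^{m_j}\setminus\{0\}$ and $v\in U_j$ put
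\[
\sigma_j(e,v)=\frac{\max_{U_j}\ip{e}{\cdot}-\ip ev}{\max_{U_j}\ip e\cdot-\min_{U_j}\ip e\cdot}\in[0,1].
\]
The denominator is at least $2\varrho|e|$. The function $\sigma_j$ is affine in $v$ and is a Lipschitz function of $e/|e|$, uniformly in $v$. It equals $0$ exactly when $e\in N(v;U_j)$, and $1$ exactly when $-e\in N(v;U_j)$.

The set $\mathcal K=\{u\in\cU\mid Mu\in Y\}$ is weakly compact and contains $\bar u$. We claim that there is $\delta\in(0,\frac18]$ with the following property. For every $u\in\mathcal K$ and every unit vector $\mu\in\R^r$, there are an index $j$ and a compact interval $I\subset[0,1]$ such that, with $\sigma(t)=\sigma_j(\eta^j_\mu(t),u^j(t))$,
\begin{equation}\label{unif}
\min_I|\eta_\mu^j|\ge4\delta,\qquad\int_I\sigma\,dt\ge4\delta,\qquad\int_I(1-\sigma)\,dt\ge4\delta .
\end{equation}
First fix $(u,\mu)$. Suppose that, for each $j$ and on each component of $\{\eta^j_\mu\ne0\}$, either $\sigma=0$ a.e.\ or $\sigma=1$ a.e. Then a reflection of $\eta_\mu$ lies in $N(u;\cU)$. By (P), so does a nonzero element of $E$, contrary to Lemma \ref{L2}. Hence the three quantities in \eqref{unif} are positive for some $j$ and some compact subinterval $I$ of a component. For these $j$ and $I$, they are continuous at $(u,\mu)$ when $\mathcal K$ carries the weak topology. Indeed, $\sigma$ is affine in $u$, with coefficients that depend continuously on $\mu$ in the uniform norm on $I$. A finite covering of $\mathcal K\times\{|\mu|=1\}$ proves the claim.

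\medskip
\emph{Step 3} (cheap variations). We show that, for every small $\eps>0$ and every unit vector $\mu$, there is $v\in\cU-\bar u$ with
\begin{equation}\label{cheap}
\ip{\mu}{Mv}=\int_0^1\ip{\eta_\mu}{v}\,dt\gtrsim\eps,\qquad\|v\|_1\lesssim\eps,\qquad Q(v)\lesssim\eps^{1+\gamma}.
\end{equation}
Take $j,I,\sigma$ from Step 2 for $(\bar u,\mu)$. By \eqref{unif}, each of the subsets $\{\sigma\ge2\delta\}$ and $\{\sigma\le1-2\delta\}$ of $I$ has measure at least $2\delta$. Put $Z_c=\{t\in I\mid\sigma(t)<c\}$. If $Z_\delta\ne\emptyset$, then
\begin{equation}\label{iso}
\operatorname{meas}\{t\in I\setminus Z_c\mid\dist(t,Z_c)<\tau\}\ge\tau
\qquad(\delta\le c\le2\delta,\ 0<\tau\le2\delta).
\end{equation}
Indeed, if this set is all of $I\setminus Z_c$, its measure is at least $2\delta$. Otherwise the $1$-Lipschitz function $\dist(\cdot,Z_c)$ takes all values in $(0,\tau)$ on it.

\smallskip
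\emph{The case $m\ge2$.} Put $\tau=\eps^{1/(1+\beta)}$ and $a=\tau^\beta=\eps^\gamma$, so that $a\tau=\eps$. Choose a set $S\subset I$ of measure $\tau$. If $Z_\delta=\emptyset$, take it inside $\{\sigma\le1-2\delta\}$. Otherwise take it inside the set in \eqref{iso} with $c=\delta$. In both cases $\sigma\ge\delta$ on $S$. For $t\in S$, let $e=\eta_\mu^j(t)/|\eta_\mu^j(t)|$. We construct $z=z(t)\in U_j-\bar u^j(t)$ with
\begin{equation}\label{point}
|z|\lesssim a,\qquad\ip ez\gtrsim a,\qquad-\ip{\varphi^j(t)}{z}\lesssim a^2 .
\end{equation}
\begin{itemize}
\item Suppose that $\sigma(t)>1-\delta$. By the choice of $S$, there is $t'\in Z_\delta$ with $|t'-t|<\tau$. Put $z=a(\bar u^j(t')-\bar u^j(t))$. The functions $\eta_\mu$, $|\mu|=1$, are equicontinuous, and $|\eta^j_\mu|\ge4\delta$ on $I$. So $\sigma_j(e,\bar u^j(t'))<2\delta$ for small $\eps$, whence $\ip ez\ge2\varrho(1-3\delta)a$. The last estimate in \eqref{point} follows from \eqref{block}.
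\item Suppose that $\sigma(t)\le1-\delta$ and $\varphi^j(t)=0$. Put $z=a(v^+-\bar u^j(t))$, where $v^+$ maximizes $\ip e\cdot$ on $U_j$. Then $\ip ez\ge2\varrho\delta a$, and \eqref{point} holds.
\item Suppose that $\sigma(t)\le1-\delta$ and $\varphi^j(t)\ne0$. Then $\nu=\varphi^j(t)/|\varphi^j(t)|$ is the outer normal of $U_j$ at $\bar u^j(t)$. The function $\sigma_j(\cdot,\bar u^j(t))$ equals $0$ at $\nu$, equals $1$ at $-\nu$, and lies in $[\delta,1-\delta]$ at $e$. Hence $|e\pm\nu|\gtrsim1$, and $e'=e-\ip e\nu\nu$ satisfies $|e'|=\frac12|e-\nu||e+\nu|\gtrsim1$. Put $z=ae'-(a^2/\varrho)\nu$. For $a\le\varrho$,
\[
|z+\varrho\nu|^2\le a^2+(\varrho-a^2/\varrho)^2\le\varrho^2 .
\]
By (H3), $U_j$ contains the ball of radius $\varrho$ centred at $\bar u^j(t)-\varrho\nu$. So $\bar u^j(t)+z\in U_j$. Moreover, $\ip ez\ge a|e'|^2-a^2/\varrho$ and $-\ip{\varphi^j(t)}z=|\varphi^j(t)|a^2/\varrho$. This gives \eqref{point} for small $\eps$.
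\end{itemize}
The choices can be made measurably: take $t'$ from a countable dense subset of $Z_\delta$, and take a Borel selection for $v^+$. Let $v^j=z$ on $S$, and let $v$ vanish outside $S$ and in the other blocks. By \eqref{reg} and \eqref{point}, $Q(v)\lesssim\tau a^2=\eps^{1+\gamma}$. The other two estimates in \eqref{cheap} follow from $a\tau=\eps$.

\smallskip
\emph{The case $m=1$.} Now $\eta_\mu$ has constant sign on $I$, and $\sigma(t)=|v^+-\bar u(t)|/|U|$. Here $|U|$ is the length of $U$, and $v^+$ is its endpoint in the direction of that sign.

If $Z_\delta=\emptyset$, then on $S=\{t\in I\mid\sigma(t)\le1-2\delta\}$ we have $\bar u(t)\in\inter U$, so $\varphi(t)=0$. Put $v=\eps(v^+-\bar u)$ on $S$ and $v=0$ elsewhere. Then $Q(v)\lesssim\eps^2$, and \eqref{cheap} holds.

If $Z_\delta\ne\emptyset$, consider the upper semicontinuous function
\[
\underline\sigma(t)=\inf\{\sigma(t')\mid t'\in I,\ |t'-t|<\eps\}\le\sigma(t),\qquad t\in I.
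\]
By \eqref{iso}, the set $\{\underline\sigma<c\le\sigma\}$ has measure at least $\eps$ for each $c\in[\delta,2\delta]$. Integration in $c$ gives $\int_I(\sigma-\underline\sigma)\,dt\ge\delta\eps$. For $t\in I$, choose $t'\in I$ with
\[
|t'-t|<\eps,\qquad \sigma(t)-\sigma(t')\ge\tfrac12(\sigma(t)-\underline\sigma(t)).
\]
To do this measurably, take $t'=t$ where $\sigma=\underline\sigma$, and elsewhere take $(t',\sigma(t'))$ from a countable dense subset of the graph of $\sigma$. Put $\Delta(t)=\bar u(t')-\bar u(t)$ on $I$ and $\Delta=0$ elsewhere. Then $\bar u+\Delta\in\cU$, $\eta_\mu\Delta\ge4\delta|\Delta|$ and $\|\Delta\|_1\ge\delta|U|\eps/2$. By \eqref{swap}, $Q(\Delta)\lesssim\eps^\beta\|\Delta\|_1$. Choose $a\in(0,1]$ so that $v=a\Delta$ has $\|v\|_1=\delta|U|\eps/2$. Since $Q(v)\le aQ(\Delta)$, we obtain \eqref{cheap}.

\medskip
\emph{Step 4} (conclusion). By Step 3 there is a constant $K_1$ such that, for small $\eps$, the convex set
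\[
\{Mv\mid v\in\cU-\bar u,\ \|v\|_1\le K_1\eps,\ Q(v)\le K_1\eps^{1+\gamma}\}\subset\R^r
\]
has support function at least $\eps/K_1$ on the unit sphere. It therefore contains the open ball of radius $\eps/K_1$ about the origin. Let $G$ and $\bar b$ be as in the proof of Theorem \ref{T1}. For small $b\in\R^r\setminus\{0\}$, taking $\eps=2K_1|b|$ and using \eqref{expand} gives
\[
G(\bar b+b)-G(\bar b)-\ip\lambda b\lesssim|b|^{1+\gamma}.
\]
Since $p\ge2$, (H3) gives $f(\bar u,\bar w+h)-f(\bar u,\bar w)-\ip{w^*_0}{h}\lesssim\|h\|^2$ for $\|h\|\le1$. By \eqref{split}, for all small $h$,
\[
0\le\Psi(h):=V(\bar w+h)-V(\bar w)-\ip{\nabla V(\bar w)}{h}\lesssim\|h\|^{1+\gamma}.
\]
Shrink $O$, let $w\in O$, and put $h=w-\bar w$. If $\|h'\|=\|h\|$, convexity gives
\[
\ip{\nabla V(w)-\nabla V(\bar w)}{h'}\le\Psi(h+h')-\Psi(h)\lesssim\|h\|^{1+\gamma}.
\]
Taking the supremum over $h'$ proves the estimate. For the last assertion, take $s=p$ and $\Gamma>\|w_0\|$.
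\end{proof}

\section{Illustrative examples}

In all the examples $p=2$ and the endpoint constraint is $x(1)=0$. Optimality is verified by Lemma \ref{L1}. The first example includes the vehicle $\ddot x=u$ considered in \cite{AYY}, now with a pointwise bound on the force and an exact arrival condition.

\begin{example}\label{E1} (\emph{Chains of integrators}) Let $A,B$ describe the system $x_i^{(k_i)}=u_i$, $i=1,\dots,m$, and let $C$ be arbitrary. Let $U$ be any product of smooth convex bodies, for instance a box or a Euclidean ball. The space $E$ consists of the vector polynomials whose $i$th entry has degree less than $k_i$.

Let $\zeta$ be a reflection of $\eta\ne0$, and choose a block $j$ with $\eta^j\not\equiv0$. The sign relating $\zeta^j$ to $\eta^j$ changes at finitely many points $t_i$, at which all entries of $\eta^j$ vanish. Put $\tilde\eta^j=\pm\eta^j/\prod_i(t-t_i)$ with the appropriate sign, and let the other blocks be zero. This verifies (P). Hence $V$ is $C^1$ on $\Omega$ for every regular cost.
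\end{example}

In the remaining examples $g=0$, $k=1$ and $C=0$.

\begin{example} (\emph{A threshold for the oscillator}) Let $\dot x_1=x_2$, $\dot x_2=-\omega^2x_1+u$ and $|u|\le1$, with $\omega>0$. By Corollary \ref{C1}, $V$ is $C^1$ on $\Omega$ for all regular costs if and only if $\omega\le\pi$.

For $\omega>\pi$, take $L=\frac12(u-2)^2$, and let $\bar\alpha$ be the state steered to the origin by $\bar u\equiv1$. Every nonzero element of $E={\rm span}\{\cos\omega t,\sin\omega t\}$ changes sign on $(0,1)$. So $(\bar\alpha,0)\in\Omega$ by Lemma \ref{L2}. Since $\varphi_0\equiv1$, the set $\Lambda=\{\lambda\mid\eta_\lambda\ge-1\}$ is a neighborhood of $0$ in $\R^2$. Thus $\partial V(\bar\alpha,0)$ is two-dimensional, although the cost is autonomous and strongly convex in $u$.
\end{example}

For $0<\beta\le1$ write $c_\beta(t)=\sign(t-\frac12)\,|t-\frac12|^\beta$. The last two examples use the system $\dot x=u$, which satisfies (P) by Example \ref{E1}.

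\begin{example} (\emph{Sharpness for one input}) Let $n=m=1$, $U=[-1,1]$, $|\alpha|<1$ and $t_0=(1+\alpha)/2$. The control $\bar u(t)=\sign(t-t_0)$ is feasible, and $|\bar x|\le1$.

(i) Let $L=-c_\beta(t)u$. Then $\varphi_\lambda=\lambda+c_\beta$ and $\Lambda=\{-c_\beta(t_0)\}$. Hence
\[
\nabla_\alpha V(\alpha,0)=\sign(\alpha)\,|\alpha/2|^\beta .
\]
So the exponent $\gamma=\beta$ in Theorem \ref{T3} cannot be raised.

(ii) Let $L=\frac12(x-\theta)^2$, which satisfies (H3) with $\beta=1$. Let $2\le s<\infty$ and $1-1/s<b<1$, and take $\theta=-1-c_b'\in L^s$. Then $\dot y_\lambda=\bar x+1+c_b'\ge0$, so the multiplier is the one for which $y_\lambda(t_0)=0$. It follows that
\[
\nabla_\alpha V(\alpha,\theta)=c_b(t_0)-c_b(0)+\int_0^{t_0}(\alpha-t+1)\,dt .
\]
At $\alpha=0$ this function is not H\"older of any order above $b$. Since $b$ can be arbitrarily close to $1-1/s$, the restriction $\beta\le1-1/s$ is needed.

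(iii) Let $L=\frac12(u-\theta)^2$, $\theta=2\sign(t-\frac12)$ and $\alpha=0$. Then $\varphi_0=\sign(t-\frac12)$ and $\Lambda=[-1,1]$, so $V$ is not differentiable at $(0,\theta)\in\Omega$. Thus the independence of $L_u$ from $\theta$ cannot be dropped from Theorem \ref{T2}. Regarding this $\theta$ as a fixed function of $t$ shows that continuity in $t$ cannot be dropped either.
\end{example}

\begin{example} (\emph{Sharpness for several inputs}) Let $n=m=2$, $U=[-1,1]^2$ and
\[
L=\tfrac12(u_1-u_2)^2-c_\beta(t)(u_1+u_2).
\]
Take $\lambda=(a,-a)$ with $0\le a\le2^{-\beta}$, so that $y_\lambda\equiv\lambda$. For a given difference $\Delta=u_1-u_2$, the function $\ell_t$ is smallest when $u_1+u_2=(2-|\Delta|)\sign c_\beta(t)$. It remains to minimize $\frac12\Delta^2+|c_\beta(t)||\Delta|-a\Delta$, which gives $\Delta(t)=\max\{a-|c_\beta(t)|,0\}$. For the resulting control,
\[
\int_0^1(u_1+u_2)\,dt=0,\qquad\int_0^1(u_1-u_2)\,dt=\frac{2\beta}{1+\beta}\,a^{1+1/\beta}.
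\]
It is therefore optimal for the initial state
\[
\alpha_a=\frac{\beta}{1+\beta}\,a^{1+1/\beta}\,(-1,1),\qquad\text{and}\qquad\nabla_\alpha V(\alpha_a,0)=(-a,a).
\]
Hence $|\nabla_\alpha V(\alpha_a,0)-\nabla_\alpha V(0,0)|$ is a positive constant multiple of $|\alpha_a|^{\beta/(1+\beta)}$. So the exponent in Theorem \ref{T3} for $m\ge2$ cannot be raised in general. For $\beta=1$ this is a linear-quadratic problem with polynomial data whose value function is $C^1$ on $\Omega$, with a gradient that is locally H\"older of order $\frac12$ and of no higher order.
\end{example}

\end{document}
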